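# Using Expert Knowledge to Escape the Covering Number in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A bound on how quickly two episodes can drift apart is enough to build a provably accurate state-action aggregation, but in $d$ dimensions that aggregation has exponentially many centers. This paper shows that, if the dynamics are disturbed by Gaussian noise, the same knowledge suffices to learn a near-optimal policy with episodes, memory and running time quasi-polynomial in $d$. The dynamics may be any unknown bounded Lipschitz map and the reward any bounded function. No simulator is used. For dynamics that do not expand distances, the exponent is polynomial in the horizon. For a fixed discount factor and Lipschitz constant, its dependence on the accuracy is optimal up to logarithmic factors.

**Keywords:** Reinforcement Learning, Curse of Dimensionality

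## 1 Introduction

Goetschalckx, Ramon, Blockeel and Bruynooghe [8] asked how a small amount of domain knowledge can make large state spaces manageable. Their expert supplies no model, only a bound on the divergence of two episodes that use the same actions. Their algorithm SAGA turns this into an aggregation. Its cost is a covering number, which is exponential in the dimension.

We show that this cost can be avoided for systems of the form

$$s_{t+1}=f(s_t,a_t)+\text{Gaussian noise},$$

where the expert knows that $f$ stretches distances by at most a factor $L$. Let $T$ be the effective horizon, and let $B=\sum_{t\le T}(\gamma L)^t$ be the divergence sum of [8]. We learn an $\epsilon$-optimal policy in time

$$\exp\big((B/\epsilon)^2\,(T\log N)^{O(1)}\big),$$

where $N$ bounds the dimension and the other parameters. Thus the dimension enters the exponent only through its logarithm.

If the agent could see the noise, it could expand $Q$-values in Hermite polynomials of it. Recovering the noise requires knowing $f$, however. We instead learn an artificial noise: a nearly Gaussian code of which the current state is a Lipschitz function. The main difficulty is to extend this code by one step without losing a constant factor in the exponent, since such losses would compound over the horizon.

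Section 2 gives the setting and earlier work. Section 3 constructs the code and the algorithm. Section 4 describes a domain that gives the matching lower bound, and Section 5 discusses limitations.

## 2 Background and Related Work

### 2.1 Background

The state space is $\mathbb R^d$ and the action set $A$ is finite. Arriving in $s$ gives a reward $R(s)\in[0,1]$, with $R$ measurable. We take $\frac12\le\gamma<1$ and put $H=1/(1-\gamma)$. The optimal values satisfy $Q^*(s,a)=\mathbb E[R(s')+\gamma V^*(s')]$ and $V^*=\max_aQ^*(\cdot,a)$.

The agent can only run episodes from a fixed state $s_0$. The *loss* of a policy is $V^*(s_0)-\mathbb E\sum_t\gamma^tR(s_{t+1})$. Running time counts real operations and Gaussian draws.

We write $\mathcal N$ for the standard Gaussian law, $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm. The following facts are standard.

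A law has *Poincaré constant* $c$ if $\operatorname{Var}v\le c\,\mathbb E|\nabla v|^2$ for all locally Lipschitz $v$. This property passes to products, and $N(x,\tau I)$ has constant $\tau$. Reweighting by a factor in $[e^{-\delta},e^\delta]$ multiplies the constant by at most $e^{2\delta}$. Applying the inequality to $|v|^{p/2}$ and using Hölder's inequality gives

$$\|v\|_p^2\le\|v\|_2^2+\tfrac14cp^2\|\nabla v\|_p^2\qquad(p\ge2).\tag{1}$$

Under $\mathcal N$, a polynomial $q$ of degree $i$ satisfies

$$\|\nabla q\|_2\le\sqrt i\,\|q\|_2.\tag{2}$$

Let $\|P-P'\|_{TV}=\int|dP-dP'|$ and $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Then

$$h^2\le\|P-P'\|_{TV}\le2h,\qquad P(E)\le2P'(E)+2h^2.\tag{3}$$

For two laws of a pair $(u,v)$, the expected distance between their conditional laws given $v$ is at most four times their distance. This holds for both $\|\cdot\|_{TV}$ and $h^2$.

### 2.2 Related Work

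Guarantees for general Lipschitz domains are stated in terms of covering or zooming numbers. This is so for local models [11], adaptive discretisation [3, 18] and kernel smoothing [15]. A set of radius $r<\sqrt d$ contains $s_t$, for $t\ge1$ and unit noise, with probability at most $(er^2/d)^{d/2}$. A cover of the visited states therefore needs exponentially many cells.

Kakade et al. [10] avoid covering numbers under our noise model, but require a known feature space for $f$. Sparse sampling [12] avoids them by calling a simulator at every decision.

Low-degree regression under Gaussian inputs [13] learns Lipschitz functions with $d^{\Theta(1/\epsilon^2)}$ samples [2]. Low-degree approximation has recently been extended to strongly log-concave inputs [1] and to other non-product laws [4]. The Gaussian result covers $s_1$, but already the law of $s_2$ is unknown and need not be log-concave. Gatmiry, Kelner and Lee [7] learn Gaussian mixtures using piecewise polynomial denoisers. Their mixing law must lie in a few small balls, whereas ours can have radius $\sqrt d$. We know of no earlier quasi-polynomial-time algorithm for our domains.

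Several ingredients are borrowed. The code is a discrete innovations process [9]. Controlling such a map through posterior covariances is the idea behind the Brownian transport map [16]. Mean-corrected polynomials for laws with a Poincaré inequality appear in [14]. Definition 1 is a form of approximate max-divergence [6], and Lemma 3 uses the classical ground-state transform. The random cones of Section 4 follow Nazarov's construction [17].

We use one algorithmic result without proof.

**Robust mean estimation** [5]. Consider a law on $\mathbb R^m$ with covariance at most $cI$, and let $\eta$ be below an absolute constant. Given $\Theta((m/\eta)\log m)$ samples, of which a fraction $\eta$ has been replaced arbitrarily, a polynomial-time algorithm estimates the mean within $O(\sqrt{c\eta})$ with probability $9/10$.

## 3 Theory and Algorithm

We first state what the expert must know. We then prove four lemmas, use them to construct the code, and use the code to learn a policy.

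### 3.1 Needed Domain Knowledge

The expert supplies numbers $L$, $\sigma>0$ and $D\ge1$ such that

$$s_{t+1}=f(s_t,a_t)+\sigma\xi_{t+1},\qquad|f(s,a)-f(s',a)|\le L|s-s'|,\qquad|f|\le D\sigma,\tag{4}$$

with independent $\xi_t\sim\mathcal N$. Both $f$ and $R$ are unknown. We rescale so that $\sigma=1$.

In the notation of [8], the difference of two states is $\theta=|s-s'|$, and it propagates by $\beta(\theta)=L\theta$. Here the two episodes being compared share their noise as well as their actions.

Fix $\epsilon\in(0,1]$. Let $T$ be the least positive integer with $(2T+1)H\gamma^T\le\epsilon/3$, and put

$$B=\sum_{t=0}^T(\gamma L)^t.$$

Then $H/2\le T=O(H\log(2H/\epsilon))$ and $\gamma^{-T}\le12TH/\epsilon$.

In this section we may assume $L\ge1$. Raising a smaller $L$ to $1$ gives $B\le T+1$, which our bounds absorb.

### 3.2 Weak Signals

Let $p$ be an integer above a sufficiently large absolute constant. Put $K=p^4$ and $\omega=2p^{-4}$. Let $g$ have a compactly supported density with Poincaré constant $1$. Let $X=X(g)$ be locally Lipschitz, with $\|\nabla X\|\le p^{-6}$ almost surely. We observe

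$$Y=X+\xi,\qquad\xi\sim\mathcal N\text{ independent of }g.$$

Write $\mathcal P_i$ for the polynomials in $Y$ of degree at most $i$, and $\Pi_i$ for the $L^2$ projection onto them.

Two observations will be used repeatedly. First, if $G(g,\xi)$ has degree at most $K$ in $\xi$, then (2) gives

$$\|\nabla X^\top\nabla_\xi G\|_2\le\tfrac\omega2\|G\|_2.\tag{5}$$

Second, $r\mapsto\mathbb E_g\,r(X+\cdot)$ is a bijection of the polynomials of degree at most $i$, because it preserves top-degree terms.

**Lemma 1.** *If $q\in\mathcal P_j$, $|u(g)|\le1$ and $j+k\le K$, then $q\,\mathbb E[u|Y]$ is within $\omega^k\|q\|_2$ of $\mathcal P_{j+k}$ in $L^2$.*

*Proof.* Let $\phi(Y)$ have norm $1$ and be orthogonal to $\mathcal P_{j+k}$. For fixed $g$, let $\phi_i(g,\xi)$ be the part of $\phi(X+\xi)$ of Hermite degree at most $i$ in $\xi$. Fix $i<j+k$ and put $v=\mathbb E_g\phi_i$.

For any smooth compactly supported function in place of $\phi$, we have $\nabla_g\phi_i=\nabla X^\top\nabla_\xi\phi_{i+1}$. The Poincaré inequality in $g$, (5) and density in $L^2$ therefore give

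$$\|\phi_i-v\|_2\le\tfrac\omega2\|\phi_{i+1}\|_2.$$

Choose $r\in\mathcal P_i$ with $\mathbb E_g\,r(X+\xi)=v(\xi)$. In the same way,

$$\|r(Y)-v\|_2\le\tfrac\omega2\|r(Y)\|_2,\qquad\text{so}\qquad\|r(Y)-v\|_2\le\omega\|v\|_2.$$

Since $\phi$ is orthogonal to $r$,

$$\|v\|_2^2=\mathbb E[\phi_i(v-r(Y))]\le\omega\|\phi_i\|_2\|v\|_2.$$

Together these bounds give $\|\phi_i\|_2\le\omega\|\phi_{i+1}\|_2$. Hence $\|\phi_j\|_2\le\omega^k$.

Finally, $uq$ has degree at most $j$ in $\xi$, so $|\mathbb E[\phi uq]|\le\omega^k\|q\|_2$. The claim follows by duality. ∎

**Lemma 2.** *Posterior means are nearly polynomial, and posterior covariances nearly obey the prior bound:*

1. *If $|u(g)|\le1$ and $4\le k\le p$, then $\Pr(|\mathbb E[u|Y]-\Pi_ku|>2^{-k})\le2e^{-p}$.*
2. *Let $U(g)\in\mathbb R^m$ be locally Lipschitz, with $\|\nabla U\|\le1$ and $m,|U|\le e^p$ almost surely. Then $\Pr(\|\operatorname{Cov}(U|Y)\|>e^\alpha)\le2me^{-2\alpha p}$ for all $\alpha>0$.*

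*Proof.* 1. For $q\in\mathcal P_i$ with $i\le K$, apply (1) on the space of $(g,\xi)$ to $|q|,|\nabla q|,|\nabla^2q|,\ldots$ in turn. With (2), this gives

$$\|q\|_p^2\le\sum_{l\le i}(p^2K)^l\|q\|_2^2,\qquad\text{so}\qquad\|q\|_p\le2p^{3i}\|q\|_2.$$

Lemma 1 gives $\|\Pi_{i+1}u-\Pi_iu\|_2\le\omega^i$. Therefore

$$\|\Pi_Ku-\Pi_ku\|_p\le4p^3(2/p)^k\le2^{-k-1}/e.$$

Also $\|\mathbb E[u|Y]-\Pi_Ku\|_2\le\omega^K$. Apply Markov's inequality to both bounds, with threshold $2^{-k-1}$.

2. Write $C=\operatorname{Cov}(U|Y)$. Given $q\in\mathcal P_K^m$, choose $r\in\mathcal P_K$ so that $G=\langle q(Y),U\rangle-r(Y)$ has $\mathbb E_gG=0$ for every $\xi$. Since

$$\nabla_gG=\nabla U^\top q+\nabla X^\top\nabla_\xi G,$$

we get $\|G\|_2\le\|q\|_2+\omega\|G\|_2$. With $c=1/(1-\omega)$, it follows that

$$\mathbb E\langle q,Cq\rangle\le\|G\|_2^2\le c^2\|q\|_2^2.\tag{6}$$

Let $k=\lfloor p^3/2\rfloor$. By Lemma 1 and induction, a product of $i\le2p$ factors $\mathbb E[u|Y]$, each with $|u|\le1$, is within $i\omega^k$ of $\mathcal P_{ik}$. Each entry of $C^p$ is a combination of such products with total absolute coefficient $e^{O(p^2)}$. Thus

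$$\|C^p-\Pi_KC^p\|_2\le e^{O(p^2)}\omega^k\le\omega e^{-p}.$$

Apply (6) to the columns of $\Pi_KC^p$. As $\|C^{1/2}\|\le e^p$, we obtain

$$\|C^{p+1/2}\|_2\le c\|C^p\|_2+\omega.$$

Put $S=\mathbb E\operatorname{tr}C^{2p}$. Jensen's inequality gives $\mathbb E\operatorname{tr}C^{2p+1}\ge S(S/m)^{1/(2p)}$. Hence either $S\le1$ or $S\le m(c+\omega)^{4p}\le2m$. Markov's inequality finishes the proof. ∎

### 3.3 Nearly Gaussian Vectors

We keep track of two kinds of error: a moderately small distortion of the density, and a very small probability of arbitrary behaviour.

**Definition 1.** *We write $P\approx_{\delta,\eta}P'$ if $\|P-rP'\|_{TV}\le\eta$ for some function $r$ with values in $[e^{-\delta},e^\delta]$.*

This relation passes to marginals. It also chains. If first marginals are related by $(\delta,\eta)$, and conditional laws at $x$ by $(\delta',\eta'(x))$ with $\delta'\le1$, then the joint laws are related by $(\delta+\delta',\,3\eta+\mathbb E_P\eta')$.

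Truncating the density and using Markov's inequality gives a criterion. For $\lambda=1+\ell/\delta$,

$$\mathbb E_{P'}(dP/dP')^{\pm\lambda}\le2\quad\Longrightarrow\quad P\approx_{\delta,4e^{-\ell}}P'.\tag{7}$$

The next lemma removes a rare set while almost preserving the Poincaré constant.

**Lemma 3.** *Let $\mu$ have Poincaré constant $c\le1$ and a density within constant factors of a Gaussian density. Let $\Omega$ be bounded and open, let $\kappa\le1$, and suppose*

$$\beta:=\mu\{\operatorname{dist}(\cdot,\Omega^c)<\kappa\}\le\kappa^2/8.$$

*Then some law $\mu'$ with a density on $\Omega$ has Poincaré constant $c/(1-4\beta/\kappa^2)$ and satisfies $h^2(\mu,\mu')\le4\beta/\kappa^2$.*

*Proof.* All integrals are against $\mu$. Let $\chi\ge0$ minimise $E=\int|\nabla\chi|^2$ over $H_0^1(\Omega)$, subject to $\int\chi^2=1$. A minimiser exists by Rellich's theorem. Testing with $\min(1,\operatorname{dist}(\cdot,\Omega^c)/\kappa)$ shows that $E\le2\beta/\kappa^2$.

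Put $\mu'=\chi^2\mu$ and $a=\int\chi$. Then $1-a^2\le cE$, so $h^2(\mu,\mu')=2(1-a)\le2cE$.

Suppose $\int v\chi^2=0$. The Euler–Lagrange equation, tested against $v^2\chi$, gives

$$\int|\nabla(v\chi)|^2=\int|\nabla v|^2\chi^2+E\int v^2\chi^2.$$

Moreover,

$$\Big(\int v\chi\Big)^2=\Big(\int v\chi(1-a\chi)\Big)^2\le cE\int v^2\chi^2.$$

The Poincaré inequality for $v\chi$ now yields $(1-2cE)\int v^2\chi^2\le c\int|\nabla v|^2\chi^2$. ∎

**Lemma 4 (Regression on a blurred input).** *Let $x\in\mathbb R^m$ have law $\approx_{1,\eta}\mathcal N$, with $\eta$ small, and let $\mathbb E[y^2|x]\le W^2$. Put $b=\rho x+\sqrt{1-\rho^2}\,\zeta$, with $\zeta\sim\mathcal N$ independent of $(x,y)$. Suppose $\rho^J\le\eta$. From samples of $(x,y)$, in time $\ell\cdot\operatorname{poly}((m+1)^J,1/\eta)$, one can compute a function $\hat u$ which, with probability $1-e^{-\ell}$, satisfies*

$$\Pr(|\hat u(b)-\mathbb E[y|b]|>\iota)=O(W^2\eta/\iota^2)\qquad(0<\iota\le W).$$

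*Proof.* Take $W=1$. The law of $x$ is $\phi\mathcal N$ plus a positive measure of mass at most $\eta$. Here $0\le\phi\le e$, and $\phi$ is within $\eta$ in $L^1(\mathcal N)$ of a function that is at least $1/e$.

Let $\mathrm{He}(x)$ list the orthonormal Hermite polynomials of degree at most $J$. When $x$ is drawn from the normalised part $\phi\mathcal N$, the vector $y\,\mathrm{He}(x)$ has covariance at most $3I$. Treat the other samples as corruptions. Robust mean estimation then gives the Hermite coefficients of $\phi\,\mathbb E[y|x]$ up to degree $J$, with Euclidean error $O(\sqrt\eta)$. To reach confidence $1-e^{-\ell}$, repeat $O(\ell)$ times and select an estimate close to most of the others.

Let $F_y$ be the density of $\mathbb E[y;\,b\in\cdot\,]$ with respect to $\mathcal N$. Blurring multiplies Hermite coefficients of degree $i$ by $\rho^i$. We therefore obtain a polynomial $\hat F_y$ such that $\hat F_y-F_y$ is a function of $L^2$ norm $O(\sqrt\eta)$ plus a function of $L^1$ norm at most $\eta$. Do the same for the label $1$.

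Outside a set of Gaussian measure $O(\eta/\iota^2)$, both errors are at most $\iota/12$ and $F_1\ge1/3$. There $\hat u=\hat F_y/\hat F_1$ is within $\iota$ of $F_y/F_1=\mathbb E[y|b]$. Finally, $\Pr(b\in S)\le e\,\mathcal N(S)+\eta$ for every set $S$. ∎

The failure probability is linear in $\eta$, and its constant does not involve the number of features. This lets us apply the lemma $T$ times in succession.

### 3.4 Constructing the Code

Let $N=\max(N_0,d,D,|A|,T,B/\epsilon)$, and set

$$\ell=\lceil T\log^3N\rceil,\qquad\alpha=\frac1{20T},\qquad p=20T\ell,\qquad\tau=\Big(\frac\epsilon{Bp^9}\Big)^2,\qquad\rho=(1-\tau)^{1/4},$$

$$\delta=\frac\alpha{2T},\qquad\lambda=1+\frac\ell\delta,\qquad n=\lceil C_0\lambda^2D^4d^2\rceil,\qquad M=\sqrt{1+Tnd}+\sqrt{2\ell}+1,$$

$$\kappa=N^{-C_1},\qquad k=\Big\lceil\log_2\frac{3Dd}\kappa\Big\rceil,\qquad\iota=N^{-C_2k},\qquad\eta_t=N^{C_3kt}e^{-\ell}.$$

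The absolute constants $C_0,C_1,C_2,C_3,N_0$ are taken sufficiently large, in that order. The numbers $p,1/\tau,n,M$ are $N^{O(1)}$, and $k=O(\log N)$. In particular, $\eta_T\le e^{-2\ell/3}$.

Define $\Lambda_0=1$ and $\Lambda_{t+1}=e^{1/T}(L\Lambda_t+1)$. For $t\le T$,

$$\Lambda_t\le eB\gamma^{-t},\qquad2\sqrt\tau\,\Lambda_t\le p^{-6}.\tag{8}$$

Fix an action sequence. Write $\operatorname{clip}$ for projection onto the ball of radius $M$.

**Definition 2 (Code).** *The agent draws a scalar $g_0\sim\mathcal N$ and sets $z_0=\operatorname{clip}(g_0)$. Given $z_t$, it proceeds as follows.*

1. *Using fresh standard Gaussians, it blurs twice:*
$$x_t=\rho z_t+\sqrt{1-\rho^2}\,\zeta,\qquad b_t=\rho x_t+\sqrt{1-\rho^2}\,\zeta'.$$
2. *After observing $s_{t+1}$, it samples a Brownian bridge from $0$ to $s_{t+1}$ at the times $j/n$. Call its values $Y_0=0,\ldots,Y_n=s_{t+1}$.*
3. *Using learned functions $\hat m_j$, it sets*
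$$\hat\nu_j=\sqrt n\,\big(Y_{j+1}-Y_j-\hat m_j(Y_j,b_t)/n\big),\qquad z_{t+1}=\operatorname{clip}(b_t,\hat\nu_0,\ldots,\hat\nu_{n-1}).$$

Put $X=f(s_t,a_t)$. Given everything up to time $t$, the increments of $Y$ are independent with law $N(X/n,I/n)$. The function $\hat m_j$ is meant to estimate

$$m_j(y,b)=\mathbb E[X\mid Y_j=y,\ b_t=b].$$

It is learned as follows. Let $\psi$ list the monomials of degree at most $k$, or only the constant if $j=0$. Using fresh episodes, apply Lemma 4, with input $x_t$ and $\eta=9\eta_t$, to each entry of

$$G(b)=\mathbb E[\psi(Y_j)\psi(Y_j)^\top|b_t=b],\qquad v(b)=\mathbb E[n(Y_{j+1}-Y_j)\psi(Y_j)^\top|b_t=b].$$

Set $\hat m_j(y,b)=\hat v(b)\hat G(b)^{-1}\psi(y)$. Undefined quotients are set to zero.

For the analysis, define $\nu_j$ like $\hat\nu_j$ but with $m_j$, and put $g_{t+1}=(b_t,\nu)$. Then $s_{t+1}=\Phi_{t+1}(g_{t+1})$ exactly, where $\Phi_{t+1}(b,\nu)=y_n$ is given by

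$$y_0=0,\qquad y_{j+1}=y_j+m_j(y_j,b)/n+\nu_j/\sqrt n.\tag{9}$$

Let $\Phi_0=s_0$. Both $z_t$ and $X$ are functions of $g_t$.

**Theorem 1 (The code is Gaussian and stable).** *Suppose all calls to Lemma 4 succeed. Then, in a new episode, the following hold for $t\le T$.*

*(a) The law of $g_t$ is $\approx_{2t\delta,\eta_t}\mathcal N$.*

*(b) With probability at least $1-\eta_t$, we have $|z_t-g_t|\le\kappa$.*

*(c) With probability at least $1-\eta_t$, we have $\|\nabla\Phi_t\|<\Lambda_t$ on the closed ball of radius $\kappa$ about $g_t$.*

*(d) If $t<T$, the law of $x_t$ is $\approx_{1,9\eta_t}\mathcal N$. Moreover, with $\Delta_t=\epsilon\gamma^{-t}/p^3$,*

$$\Pr\big(|Q^*(s_t,a_t)-\mathbb E[Q^*(s_t,a_t)|b_t]|>\Delta_t\big)\le\eta_{t+1}.$$

*Proof.* Claims (a)–(c) hold at $t=0$. Assume them at some $t<T$. Call an event *rare* if its probability is at most $N^{O(k)}\eta_t$, with an implied constant independent of $C_3$. It suffices to prove (a) at $t+1$ and to show that the other required events fail only rarely.

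**Step 1: Gaussianity.** Given $g_t$, the law of $b_t$ is $N(\rho^2z_t,\tau I)$. On the event in (b), its density relative to $N(\rho^2g_t,\tau I)$ has moments of orders $\pm\lambda$ at most $\exp(\lambda^2\kappa^2/\tau)\le2$. By (7) and chaining,

$$\operatorname{law}(g_t,b_t)\approx_{(2t+1)\delta,\,9\eta_t}\Gamma,\tag{10}$$

where $\Gamma$ is the law of two standard Gaussian vectors with correlation $\rho^2$. The same argument proves the claim about $x_t$.

Given $b_t,\nu_0,\ldots,\nu_{j-1}$, the density of $\nu_j$ relative to $\mathcal N$ is

$$e^{l_j}=\mathbb E_Z\exp\big(\langle\nu_j,Z\rangle/\sqrt n-|Z|^2/(2n)\big).$$

Here $Z$ has the posterior law of $X-m_j$, so it is centered and $|Z|\le2D$. Hoeffding's lemma and Jensen's inequality give $|l_j|\le2D^2(1+|\nu_j|^2)/n$.

Use $\mathbb E_{\mathcal N}e^{l_j}=1$ and the inequality $e^{\pm\lambda l}\le1\pm\lambda(e^l-1)+\lambda^2l^2e^{\lambda|l|}$. For every past,

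$$\mathbb E_{\mathcal N}e^{\pm\lambda l_j}\le1+O(\lambda^2D^4d^2/n^2).$$

The product of these $n$ bounds is at most $2$. Thus (7) applies to $\nu$ given $b_t$. Chaining with (10) proves (a).

**Step 2: The state given the blurred code.** Let $P_b$ be the law of $g_t$ given $b_t=b$. Let $\mu_b$ be the corresponding conditional law of the reweighted measure $r\Gamma$ in (10). It is a reweighting of $N(\rho^2b,\tau I)$, and has Poincaré constant $e^{2\alpha}\tau$. Put

$$\Omega=\{u:|u|<M,\ \|\nabla\Phi_t(u)\|<\Lambda_t\},$$

$$\beta(b)=\|P_b-\mu_b\|_{TV}+\mu_b\{\operatorname{dist}(\cdot,\Omega^c)<\kappa\}.$$

By (10), (c) and Gaussian concentration of the norm, $\mathbb E\beta(b_t)=O(\eta_t)$. So $\beta(b_t)>\iota$ is rare.

Fix $b$ with $\beta(b)\le\iota$. Lemma 3 gives a law $\mu_b'$ on $\Omega$, with Poincaré constant $e^{3\alpha}\tau$, such that

$$h_b^2:=h^2(P_b,\mu_b')\le10\beta(b)/\kappa^2.$$

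Primes will denote quantities computed with $g_t\sim\mu_b'$ and the same law of $Y$ given $g_t$. An event of conditional probability $N^{O(1)}(e^{-\ell}+h_b^2)$ for all such $b$ is rare. By (3), this includes events of primed probability $N^{O(1)}e^{-\ell}$.

Almost everywhere on $\Omega$, we have $\|\nabla X\|\le L\Lambda_t$. Rescale $g_t$ to have Poincaré constant $1$. By (8), Section 3.2 then applies to the signal $\sqrt{j/n}\,X$ and the observation $\sqrt{n/j}\,Y_j$. For $j=0$, use the zero signal. Since $\alpha p=\ell$, Lemma 2 shows that outside a rare event, for all $j$,

$$\|\operatorname{Cov}'(g_t|Y_j)\|\le e^{4\alpha}\tau,\qquad\|\operatorname{Cov}'(X|Y_j)\|\le e^{4\alpha}\tau L^2\Lambda_t^2,\tag{11}$$

$$|m_j'-v'G'^{-1}\psi(Y_j)|\le\kappa/3.\tag{12}$$

By Markov's inequality, two further properties fail only rarely. The true and primed posteriors of $g_t$ given $(Y_j,b)$ have distance $h\le\kappa^2$. Also, the true posterior probability of $|z_t-g_t|>\kappa$ is at most $\kappa$.

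When these hold, $|m_j-m_j'|\le\kappa/3$. Coupling the two posteriors also shows that the true posterior matrices $\operatorname{Cov}(X)$ and $\operatorname{Cov}(X,z_t)$ differ from $\operatorname{Cov}'(X)$ and $\operatorname{Cov}'(X,g_t)$ by $O(D(D+M)\kappa)$.

**Step 3: Accuracy.** The labels defining $G$ and $v$ have second moments at most $N^{O(k)}$, conditionally on everything up to time $t$. By Lemma 4, outside a rare event, every entry of $\hat G,\hat v$ is within $\iota$ of its target. By (3), each target is within $N^{O(k)}h_b$ of its primed version.

Next, $G'\succeq N^{-O(k)}I$. Indeed, given $X$, the vector $Y_j$ has law $N(jX/n,jI/n)$. The orthonormal polynomials of this law, up to degree $k$, have monomial coefficients at most $N^{O(k)}$. This proves the bound given $X$, and averaging preserves it. Also $|\psi(Y_j)|\le N^{O(k)}$ outside a rare event.

These bounds on sizes do not involve $C_2$. For large $C_2$ they give

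$$|\hat m_j-v'G'^{-1}\psi(Y_j)|\le N^{O(k)}\sqrt\iota\le\kappa/3.$$

With (12), we get $|\hat m_j-m_j|\le\kappa$ for all $j$, and hence $|\hat\nu-\nu|\le\kappa$. By (a), $|g_{t+1}|>M$ is rare. Otherwise clipping does not increase the distance to $g_{t+1}$. This proves (b).

**Step 4: Stability.** By Bayes' rule, the posterior given $(y,b)$ reweights the law of $g_t$ by

$$\exp\Big(\langle y,X\rangle-\frac j{2n}|X|^2+\frac{\rho^2}\tau\langle b,z_t\rangle-\frac{\rho^4}{2\tau}|z_t|^2\Big).$$

Thus $m_j$ is smooth, and its derivatives are the posterior covariances

$$\nabla_ym_j=\operatorname{Cov}(X),\qquad\nabla_bm_j=\frac{\rho^2}\tau\operatorname{Cov}(X,z_t).$$

Its second derivatives are third central moments, bounded everywhere by $S=8(D+M/\tau)^3$.

By (8), (11) and Cauchy–Schwarz, outside a rare event we have

$$\|\nabla_ym_j\|\le2\alpha,\qquad\|\nabla_bm_j\|\le e^{4\alpha}L\Lambda_t+2\alpha$$

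throughout the ball of radius $\alpha/S$ about $(Y_j,b_t)$, for every $j$.

Take $u,u'$ within $2\kappa$ of $g_{t+1}$. Induction on $j$ in (9) gives

$$|y_j(u)-y_j(u')|\le e^{2\alpha}(e^{4\alpha}L\Lambda_t+2\alpha+1)|u-u'|\le e^{6\alpha}(L\Lambda_t+1)|u-u'|.$$

For large $C_1$, this same estimate keeps both paths inside the required balls. Since $6\alpha<1/T$, claim (c) follows.

**Step 5: Values.** We have $Q^*(s_t,a_t)=q(X)$, where $q(x)=\mathbb E(R+\gamma V^*)(x+\xi)$. As $0\le R+\gamma V^*\le H$, Gaussian integration by parts shows that $q$ is $H$-Lipschitz.

Under $\mu_b'$, inequality (1) bounds the $L^p$ norm of $q(X)-\mathbb E'q(X)$ by $2pH\sqrt\tau\,\Lambda_{t+1}$. By (8), this is at most $\Delta_t/(2e)$. A deviation above $\Delta_t/2$ therefore has primed probability at most $e^{-p}$. The true and primed means differ by at most $2Hh_b\le\Delta_t/2$. This proves (d). ∎

### 3.5 The GALA Algorithm

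The blurred code acts as a soft aggregate state. Given $b_t$, the $Q$-values are nearly constant, by Theorem 1(d). No table is needed, because Lemma 4 learns functions of $b_t$ directly. We call the algorithm GALA, for Gaussian latent aggregation.

1. For every action sequence $w$ of length less than $T$ and every action $a$, learn the functions $\hat m_j$ for taking $a$ after $w$. Treat shorter sequences first, sharing the code along common prefixes.
2. Set $\hat Q_{w,a}=0$ for $|w|=T$. For $t=T-1,\ldots,0$ and $|w|=t$, run fresh episodes with actions $wa$. Obtain $\hat Q_{w,a}$ from Lemma 4, with input $x_t$ and label
$$y=R(s_{t+1})+\gamma\max_{a'}\hat Q_{wa,a'}(b_{t+1}).$$
Truncate the result to $[0,H]$.
3. When acting, maintain the code and the sequence $w$ of past actions. Choose an action maximising $\hat Q_{w,a}(b_t)$. From time $T$ on, act arbitrarily.

**Theorem 2.** *In every domain satisfying (4), GALA returns a policy with expected loss at most $\epsilon$. Its number of episodes, memory and running time, including the time to evaluate the policy, are at most*

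$$\exp\big((B/\epsilon)^2(T\log N)^C\big)$$

*for an absolute constant $C$.*

*Proof.* There are $N^{O(T+k)}$ calls to Lemma 4. Each has input dimension at most $1+Tnd$, and degree $J=\lceil4\ell/\tau\rceil$ suffices. The total cost is $N^{O(\ell/\tau)}$, as claimed. All calls succeed except with probability $e^{-\ell/2}$. Assume they do.

Define $W_T=H$ and $W_t=3\Delta_t+\gamma W_{t+1}$. Let $\varphi_t$ be the maximum, over fixed sequences $w$ of length $t$, of

$$\Pr\big(\max_a|\hat Q_{w,a}(b_t)-Q^*(s_t,a)|>W_t\big).$$

Then $\varphi_T=0$.

Let $\tilde b$ be a fresh blur of $x_t$, independent of the label given $x_t$. The pair $(s_t,\tilde b)$ has the same law as $(s_t,b_t)$. We combine three estimates:

- Lemma 4 puts $\hat Q_{w,a}(\tilde b)$ within $\Delta_t$ of $\mathbb E[y|\tilde b]$, except with probability $O(H^2\eta_t/\Delta_t^2)$.
- The Bellman equation and Markov's inequality put $\mathbb E[y|\tilde b]$ within $\gamma W_{t+1}+\Delta_t$ of $\mathbb E[Q^*(s_t,a)|\tilde b]$, except with probability $H\varphi_{t+1}/\Delta_t$.
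- Theorem 1(d) puts this last expectation within $\Delta_t$ of $Q^*(s_t,a)$, except with probability $\eta_{t+1}$.

Hence $\varphi_t\le N^{O(1)}(\varphi_{t+1}+\eta_T)$, and $\sum_t|A|^t\varphi_t\le e^{-\ell/2}$.

Couple the policy's episode with the episodes of all fixed action sequences, using the same noise and the same private random draws. Whenever the policy has chosen $w$, its state and code agree with those of the episode for $w$. By a union bound, except with probability $e^{-\ell/2}$,

$$V^*(s_t)-Q^*(s_t,a_t)\le2W_t\qquad\text{for all }t<T.$$

The loss is the expected discounted sum of these gaps over all times, and each gap is at most $H$. Since $\gamma^tW_t\le3T\epsilon/p^3+\gamma^TH$, the expected loss is at most

$$6T^2\epsilon/p^3+(2T+1)H\gamma^T+2THe^{-\ell/2}\le\epsilon.$$

Here the times from $T$ onward contribute at most $\gamma^TH$, because all values lie in $[0,H]$. ∎

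If $\gamma L\le1$, then $B\le T+1$. In that case the exponent is polynomial in $H$, $1/\epsilon$ and $\log(dD|A|)$.

## 4 A Hard Domain

We now show that the factor $(B/\epsilon)^2$ is needed. The domain is a conveyor that amplifies noise for $t$ steps before the agent must react to it.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $L>0$, $t\ge1$, $d\ge2t$ and $\epsilon\le c\gamma^t$. Suppose an agent has expected loss at most $\epsilon$ in every two-action domain satisfying (4) with $\sigma=1$ and $D=10td(1+L)^t$. Then its budget of training transitions is at least*

$$c\exp\Big(c\min\Big\{\frac dt,\ \frac{(\gamma L)^{2t}}{\epsilon^2}\Big\}\Big)-t.$$

*Proof.* Put $m=\lfloor(d-1)/t\rfloor$. Choose an integer $K$ with $\log K$ a small constant multiple of $\min\{m,(\gamma L)^{2t}/\epsilon^2\}$. If $K$ is below an absolute constant, the claim is trivial for small $c$.

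Draw independent $v_1,\ldots,v_K\sim N(0,I_m/m)$. Put $\theta=\sqrt{(\log K)/m}$ and

$$\psi_i(u)=\Big(\langle v_i,u\rangle-\max\big\{\theta|u|,\ \max_{j\ne i}\langle v_j,u\rangle\big\}\Big)_+.$$

With probability tending to one, the second largest of $K$ standard Gaussians lies between $\sqrt{\log K}$ and $2\sqrt{\log K}$. Given its value, the largest is a Gaussian conditioned to exceed it. The Gaussian hazard rate at $x\ge0$ is at most $x+1$. So the gap between the two is at least $c_1/\sqrt{\log K}$ with probability at least $0.9$.

We can therefore fix vectors with $|v_i|\le2$ such that

$$\max_i\psi_i(u)\ge c_1/\sqrt{m\log K}$$

on at least half of the unit sphere. The cones $\{\psi_i>0\}$ are disjoint. By the spherical cap bound, each has measure at most $e^{-m\theta^2/8}=K^{-1/8}$. For independent uniform signs $\varepsilon_i$, put $\psi=\frac14\sum_i\varepsilon_i\psi_i$. This function is $1$-Lipschitz.

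Write a state as $(y,u_1,\ldots,u_t)\in\mathbb R\times(\mathbb R^m)^t$. Any remaining coordinates are mapped to zero. For $a=\pm1$, set

$$f(s,a)=\big(a[L\psi(u_t)],\ 0,\ [Lu_1],\ldots,[Lu_{t-1}]\big),\qquad R(s)=\mathbf 1\{y>0\},\qquad s_0=0.$$

Brackets denote projection onto the ball of radius $D/t$. This satisfies (4).

The blocks $u_i$ do not depend on the actions or the signs. The last blocks at different times depend on disjoint noise variables, and are therefore independent. At time $t$, the last block is rotation invariant. Without the projections it would be Gaussian with variance at least $L^{2(t-1)}$ per coordinate. By Markov's inequality, the projections affect it with probability at most $1/100$.

Consequently, with probability at least $1/4$, we have $|L\psi(u_t)|\ge c_2L^t/\sqrt{\log K}$ at time $t$. The two $Q^*$-values then differ by at least $c_3\min\{1,L^t/\sqrt{\log K}\}$.

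Each transition involves at most one sign. Suppose the training budget plus $t$ is at most $K^{1/8}/8$. Then, with probability at least $1/8$, the gap above occurs in a cone whose sign has never been involved. The agent chooses wrongly there with probability $1/2$. Its expected loss is at least

$$\tfrac1{16}c_3\gamma^t\min\{1,L^t/\sqrt{\log K}\}>\epsilon.$$

Some fixed choice of signs attains this bound. ∎

**Corollary 1.** *Fix $\gamma$, $L>0$ and an action set with at least two actions. Put*

$$\chi=\max\Big\{1,\ \frac{\log L}{\log(1/\gamma)}\Big\}.$$

*Loss $\epsilon$ is attainable in time $\exp(\epsilon^{-2\chi}\operatorname{polylog}(dD/\epsilon))$. For small $\epsilon$, $d\ge\epsilon^{-3\chi}$ and a suitable $D=\operatorname{poly}(d/\epsilon)$, every agent needs $\exp(\Omega(\epsilon^{-2\chi}))$ transitions.*

*Proof.* Here $T=O(\log(2/\epsilon))$ and $\gamma^{-T}=O(T/\epsilon)$. Thus $B/\epsilon\le\epsilon^{-\chi}\operatorname{polylog}(1/\epsilon)$, and Theorem 2 gives the upper bound.

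In Theorem 3, take $t=1$ if $\gamma L\le1$. Otherwise take the largest $t$ with $\epsilon\le c\gamma^t$, for which $(\gamma L)^t/\epsilon=\Theta(\epsilon^{-\chi})$. Additional actions can be given $a=-1$, which leaves the argument unchanged. ∎

## 5 Conclusions

An expert's bound on the divergence of episodes carries more information than its covering number suggests. Under additive Gaussian noise it gives a quasi-polynomial learning algorithm for arbitrary Lipschitz dynamics. For a fixed discount factor and Lipschitz constant, in high dimension, the logarithm of the optimal cost is $(B/\epsilon)^2$ up to logarithmic factors. This holds for both experience and computation.

The result is theoretical. The powers of $T$ and $\log N$ are large, and we have run no experiments. The proof needs a fixed start state, finitely many actions, and isotropic Gaussian noise of known size. The learned policy uses memory and randomisation.

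It remains open whether the logarithmic factors can be reduced enough to give time $d^{O(B^2/\epsilon^2)}$, and whether a comparable algorithm exists for other noise laws.
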